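# ESTIMATION OF A BOUNDARY WHEN ONE COVARIATE IS CONTAMINATED AND THE RESPONSE IS EXACT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the upper boundary of the support of a multivariate density that jumps to zero there. One covariate carries an additive error of known law, while the response and $d$ other covariates are observed exactly. For ordinary smooth errors of order $\beta>0$, boundaries of Hölder smoothness $\gamma\ge1$ and densities of Hölder smoothness $s>0$, we find the pointwise and uniform minimax rates up to logarithmic factors. The lower bounds require a positive error density with regular tails. If $\beta>1/2$ and $s\ge2\gamma-1$, the rate is $n^{-\gamma/(2\gamma+d+\kappa)}$, where $\kappa=2\beta+1-\gamma$ for $\gamma\le\beta+1/2$, but $\kappa=\beta+1/2-\mathrm{dist}(\beta+1/2,\mathbb Z)$ for $\gamma\ge\beta+1$. Integers enter because the hardest boundaries are then close to having a critical point of a particular order. If the density is a polynomial of known degree on its support, and critical points uniformly have order at most $r<\gamma$, the rate $(\ln n/n)^{\gamma/(2\gamma+d+r)}$ is attainable for every error law with finite moments. For normal errors this is optimal up to the logarithm.

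*Key words and phrases:* Boundary estimation, critical points, deconvolution, errors in variables, frontier, minimax rates, moment matching.

## 1. Introduction

We wish to estimate the largest value $g(x,u)$ that a response can take at covariate values $(x,u)$, when the covariate $x$ is measured with error. In efficiency analysis $g$ is a frontier, the response is an output, and $x$ is an input, such as capital, that is hard to measure. The problem is the counterpart, for boundaries, of the errors-in-variables regression problem of Fan and Truong (1993).

Frontier estimation was one motivation for Delaigle and Gijbels (2006). They estimate a single boundary point from contaminated data by maximizing a diagnostic function, and derive the limit law of the estimator. Minimax rates for locating a single jump are due to Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). Hall and Simar (2002), Kneip, Simar and Van Keilegom (2015) and Florens, Simar and Van Keilegom (2020) treat noise that acts in the direction in which distance to the frontier is measured. For noise or blur in all coordinates, Goldenshluger and Zeevi (2006) and Brunel, Klusowski and Yang (2021) study convex sets, and Loustau and Marteau (2013) give non-matching bounds for Hölder boundaries in classification. We know of no minimax theory for a contaminated covariate and an exact response.

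There is a natural guess. With a single covariate of which $g$ is a $\gamma$-smooth function, an error of order $\beta$ changes the regression rate from $n^{-\gamma/(2\gamma+1)}$ to $n^{-\gamma/(2\gamma+2\beta+1)}$. The error-free rate for a boundary is $n^{-\gamma/(\gamma+1)}$; see Korostelev and Tsybakov (1993) and Jirak, Meister and Reiss (2014). One therefore expects $n^{-\gamma/(\gamma+2\beta+1)}$. For sufficiently smooth densities and $\beta>1/2$, we show that this is right when $\gamma\le\beta+1/2$ and wrong when $\gamma>\beta+1$. In the latter range the exponent does not change at all as $\beta$ runs from $k-1/2$ to an integer $k$.

Since the response is exact, each of its levels gives a univariate deconvolution problem, whose boundary points are the places where $g$ crosses that level. The difficulty depends on how many crossings can cluster together, and on the range of levels over which they do so. Our estimator reads this geometry from a pilot estimate. It then uses a diagnostic that responds to one crossing and nearly vanishes at the others.

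Several ingredients come from earlier work. Locating a jump by the sign change of a linear probe follows Goldenshluger, Tsybakov and Zeevi (2006). Unbiased deconvolution of a probe goes back to Carroll and Hall (1988) and Stefanski and Carroll (1990), and medians of means to Nemirovsky and Yudin (1983). Lower bounds obtained by matching the moments of clustered points are familiar in super-resolution (Donoho (1992), Batenkov, Goldman and Yomdin (2021)) and for finite mixtures (Heinrich and Kahn (2018)). Here the moments must match at all levels simultaneously, and the points must lie on two smooth graphs.

Section 2 describes the model and the estimator. Section 3 states the rates, Section 4 gives examples, and Section 5 contains the proofs.

## 2. The estimation method

Let $X\in[0,1]$ and $U\in[0,1]^d$, $d\ge0$, be covariates, and let $V$ be the response. Their joint density is
$$f(x,u,v)=a(x,u,v)\,1\{(x,u)\in[0,1]^{d+1},\ 0\le v\le g(x,u)\},\tag{2.1}$$
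where $a$ and $g$ are unknown. We observe $n$ independent copies of $(Y,U,V)$, with $Y=X+Z$. The error $Z$ is independent of $(X,U,V)$ and has known characteristic function $\varphi_Z$.

A function on a box belongs to $\mathcal H(\gamma,L)$ if its partial derivatives of orders $1,\dots,\lceil\gamma\rceil-1$ are bounded by $L$, and those of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Fix $\gamma\ge1$, $s,L,\nu>0$ and $A>1$. Let $\mathcal G_\infty$ be the set of $g\in\mathcal H(\gamma,L)$ with $1/2\le g\le3/2$. For an integer $1\le r<\gamma$, let $\mathcal G_r$ be the subset on which
$$\max_{1\le j\le r}|\partial_x^jg(x,u)|\ge\nu\quad\text{for all }(x,u).$$
Thus $\mathcal G_1$ contains boundaries that are strictly monotone in $x$, and $\mathcal G_2$ also allows nondegenerate maxima and minima. For such $r$, or $r=\infty$, let $\mathcal F_r$ be the set of densities (2.1) with $g\in\mathcal G_r$, and with $a\in\mathcal H(s,L)$ and $1/A\le a\le A$ on $[0,1]^{d+1}\times[0,2]$.

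A *probe* is a measurable function $\psi(x,u,v)$ of compact support whose $x$-derivatives of all orders $j\ge0$ exist and are bounded. Put
$$\psi^*(t,u,v)=\int e^{-itx}\psi(x,u,v)\,dx,\qquad \psi_Z(y,u,v)=\frac1{2\pi}\int e^{ity}\frac{\psi^*(t,u,v)}{\varphi_Z(t)}\,dt .$$
Under Condition (A1) below, $E\psi_Z(Y,U,V)=\int\psi f$. Given a subsample, we form $\lceil8(2d+3)\ln n\rceil$ disjoint blocks of equal size and average $\psi_Z$ over each. The diagnostic $\hat J(\psi)$ is the median of these averages.

Given a reference surface $g^0$, a point and a resolution $\delta$, Proposition 5.1 constructs a probe that decides whether $g$ lies above or below $g^0$ at the point. The estimator uses these probes to halve its error repeatedly.

*Start.* Let $j_0$ be a large fixed integer, and use half of the sample. For $(x,u,v)$ on a fixed fine grid of $[0,1]^{d+1}\times[1/4,7/4]$, let $\psi$ be a smooth probability density on a small cube that contains $(x,u,v)$ and lies in this box. For each $(x,u)$, record the largest $v$ with $\hat J(\psi)>1/(2A)$, or $1/4$ if there is none. Let $\hat g_{j_0}\in\mathcal G_\infty$ minimize the maximal distance to the recorded values.

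*Round $j$, for $j_0\le j<j_1$.* Take $\lfloor n2^{j-j_1-1}\rfloor$ fresh observations and put $\delta=2^{-j}/10$. At each point of a grid of mesh $\delta^2$ in $[0,1]^{d+1}$, compute the diagnostics for the surfaces $g^0=\hat g_j+i\delta$, $|i|\le11$. Record the value of $\hat g_j+i\delta$ for the largest $i$ whose diagnostic is positive. Let $\hat g_{j+1}$ be a member of $\mathcal G_\infty$ within $2\delta$ of all recorded values. If any of this is impossible, keep $\hat g_j$.

The estimator is $\hat g=\hat g_{j_1}$. All choices are made by fixed rules, so each $\hat g_j$ takes finitely many values.

## 3. Rates of convergence

The upper bound uses the first of the following conditions, and the lower bound uses the second.

**Condition A.**

- (A1) $|\varphi_Z(t)|\ge c(1+|t|)^{-\beta}$ for all $t$, with $c>0$.
- (A2) $|\varphi_Z(t)|\le C(1+|t|)^{-\beta}$ for all $t$, and $Z$ has a density $f_Z$ that is bounded away from zero on compact sets. Outside some compact set, $f_Z$ has $\lceil\beta\rceil$ continuous derivatives, each bounded in absolute value by $Cf_Z$.

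Both hold for the symmetrized gamma laws $\varphi_Z(t)=(1+t^2)^{-\beta/2}$, which include the Laplace law. For $\beta>1/2$, put $B=2\beta+1$ and
$$\kappa=\max\Big\{B-\gamma,\ \max_{k\in\mathbb N,\,1\le k\le\gamma}\min(k,B-k)\Big\},\qquad\kappa_r=\min(r,\kappa).\tag{3.1}$$
Note that $1\le\kappa\le2\beta$. Define
$$\rho=\begin{cases}
2\beta+1+\dfrac{d+1}{\gamma}, & \beta\le\frac12,\\[2mm]
2+\dfrac{d+1}{\gamma}+\dfrac{2\beta-1}{s+1}, & \beta>\frac12,\ \gamma\ge s+1,\\[2mm]
2+\max\Big\{\dfrac{d+\kappa_r}{\gamma},\ \dfrac{d+2\beta}{s+1},\ \dfrac{d+1+(2\beta-1)(\gamma-s)}{\gamma}\Big\}, & \beta>\frac12,\ \gamma<s+1 .
\end{cases}\tag{3.2}$$
Let $j_1$ be the largest integer with $2^{-j_1}\ge C_*n^{-1/\rho}(\ln n)^{1+1/\rho}$.

**Theorem 3.1.** *Let $\beta>0$, $\gamma\ge1$, $s>0$, and let $r$ be $\infty$ or a positive integer less than $\gamma$. The following hold for all large $n$.*

*(i) Under (A1), if $j_0$ and $C_*$ are large enough,*
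$$\sup_{f\in\mathcal F_r}E\|\hat g-g\|_\infty\le Cn^{-1/\rho}(\ln n)^{1+1/\rho}.$$

*(ii) Assume (A2). If $r<\infty$, assume also that $\nu\le\nu_0$, a positive constant depending on $\gamma$, $L$ and $A$. Then, for every $(x_0,u_0)\in(0,1)^{d+1}$,*
$$\inf_{\tilde g}\sup_{f\in\mathcal F_r}E|\tilde g-g(x_0,u_0)|\ge c\,(n\ln n)^{-1/\rho},$$
*where the infimum is over all estimators. The factor $\ln n$ can be omitted if $\beta+1/2$ is not an integer.*

We summarize these bounds by saying that the minimax rate is $n^{-1/\rho}$ up to logarithms. For smooth densities it simplifies.

**Corollary 3.1.** *Assume (A1), (A2), $\beta>1/2$ and $s\ge2\gamma-1$. Up to logarithms, the minimax rate over $\mathcal F_\infty$ is $n^{-\gamma/(2\gamma+d+\kappa)}$, and*
$$\kappa=\begin{cases}2\beta+1-\gamma,&\gamma\le\beta+1/2,\\ \beta+1/2-\mathrm{dist}(\beta+1/2,\mathbb Z),&\gamma\ge\beta+1.\end{cases}$$
*The rate is the same if $f$ is known to be uniform on its support.*

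For finite $r$ and large $s$, the exponent stops depending on $\beta$ once $\beta>r-1/2$. When $a$ is finite-dimensional, no condition on $\varphi_Z$ is needed. Fix $q\ge0$ and define $\mathcal P_r$ like $\mathcal F_r$, with the condition $a\in\mathcal H(s,L)$ replaced by the condition that $a$ is a polynomial of degree at most $q$.

**Theorem 3.2.** *Let $1\le r<\gamma$. If $Z$ has finite moments of all orders, there is an estimator with*
$$\sup_{f\in\mathcal P_r}E\|\hat g-g\|_\infty\le C(\ln n/n)^{\gamma/(2\gamma+d+r)}.$$
*If $Z$ is normal with positive variance and $\nu\le\nu_0$, the minimax risk over $\mathcal P_r$ at each interior point is at least $cn^{-\gamma/(2\gamma+d+r)}$.*

**Remark 1.** As $\gamma\to\infty$, $1/\rho$ tends to $1/(2\beta+1)$ if $\beta\le1/2$, and to $(s+1)/(2s+2\beta+1)$ otherwise. These are the exponents for a single point found by Neumann (1997) for $s=1$ and, for related smoothness classes, by Goldenshluger, Tsybakov and Zeevi (2006). The index $\kappa$ has no counterpart for a single point.

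**Remark 2.** We do not determine the exact logarithmic factors. The estimator depends on the parameters of the class, and we do not treat adaptation or errors in several covariates.

## 4. Examples

Take $d=0$, Laplace errors and $s\ge4\gamma-1$. Up to logarithms, the minimax rates are as follows. The regression rate of Fan and Truong (1993) for these errors is $n^{-\gamma/(2\gamma+5)}$.

| Boundaries | Smoothness | Rate |
|---|---|---|
| unrestricted | $1\le\gamma\le3$ | $n^{-\gamma/(\gamma+5)}$ |
| unrestricted | $\gamma\ge3$ | $n^{-\gamma/(2\gamma+2)}$ |
| $\mathcal G_2$ | $\gamma>2$ | $n^{-\gamma/(2\gamma+2)}$ |
| $\mathcal G_1$ | $\gamma>1$ | $n^{-\gamma/(2\gamma+1)}$ |

For uniform densities, the last two rows also hold under normal errors.

Next let $\beta>1/2$ vary, with $\gamma\ge\beta+1$. For integers $k\ge1$ we have $\kappa=k$ when $k-1/2\le\beta\le k$, and $\kappa=2\beta-k$ when $k\le\beta\le k+1/2$. In the setting of Corollary 3.1, errors of orders $3/2$ and $2$ therefore give the same exponent when $\gamma\ge3$.

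The following calculation, made precise in Section 5.4, explains (3.1). Suppose $g$ is close to $1+(x-x_0)^k$, with $k$ crossings in a window of width $w$. These crossings persist over levels spanning $w^k$, and a vertical perturbation of size $w^\gamma$ moves each by $w^{\gamma-k+1}$. The movements can be arranged to preserve $k-1$ moments at every level. The information per observation is then about
$$w^k\cdot w^{2(\gamma-k+1)}\cdot w^{\min(2k-2,\,2\beta-1)}=w^{2\gamma+\min(k,B-k)}.$$
More crossings hide more moments, but they also flatten the boundary, which magnifies horizontal movements. The worst $k$ is an integer nearest to $B/2$.

## 5. Proofs of the results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, $\delta$ or the member of the class. The resolution $\delta$ is always below a small constant. Fix a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

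For real $b$, write $\|\psi\|_b^2=\iiint(1+|t|)^{2b}|\psi^*(t,u,v)|^2\,dt\,du\,dv$, and similarly for functions of $x$ alone. Lebesgue norms are written $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$. The density of $(Y,U,V)$ is at most $A$, so (A1) and Plancherel's theorem give
$$\mathrm{Var}\,\psi_Z(Y,U,V)\lesssim\|\psi\|_\beta^2.\tag{5.1}$$
For $\lambda\lesssim1$ we have $(1+|t|)^\beta\lesssim\lambda^{-\beta}(1+|\lambda t|^{\lceil\beta\rceil})$, and hence
$$\|\psi\|_\beta\lesssim\lambda^{-\beta}\big(\|\psi\|_{L^2}+\lambda^{\lceil\beta\rceil}\|\partial_x^{\lceil\beta\rceil}\psi\|_{L^2}\big).\tag{5.2}$$

### 5.1. Auxiliary results

The first lemma is a standard interpolation inequality.

**Lemma 5.1.** *If $\Delta\in\mathcal H(\gamma,2L)$ and $\|\Delta\|_\infty\lesssim\delta$, then the derivatives of $\Delta$ of order $j<\gamma$ are $O(\delta^{1-j/\gamma})$, and its Lipschitz constant is $O(\delta^{1-1/\gamma})$.*

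**Proof.** The Taylor polynomial of $\Delta$ at any point is $O(\delta)$ on a cube of side $\delta^{1/\gamma}$ with a corner at that point. Equivalence of norms on polynomials bounds its coefficients. For $\gamma=1$, the Lipschitz bound is part of the hypothesis. ∎

The next lemma is an elementary relative of the Weierstrass preparation theorem. Its second assertion is the usual sublevel set estimate.

**Lemma 5.2.** *Let $G$ have $k\ge0$ continuous derivatives on a compact interval $J$, with $0<\mu\le|G^{(k)}|\le2\mu$. Then $G=Pe$ on $J$, where $1\le e\le2$ and $P$ is a polynomial of degree $k$ with leading coefficient $\pm\mu/k!$. If $k\ge1$, the set $\{x\in J:|G(x)|\le h\}$ has measure at most $2k(k!\,h/\mu)^{1/k}$.*

**Proof.** The case $k=0$ is clear. For $k\ge1$, let $x_*$ minimize $|G|$ and write $G(x)=G(x_*)+(x-x_*)G_1(x)$, where $G_1(x)=\int_0^1G'(x_*+z(x-x_*))\,dz$. Then $\mu/k\le|G_1^{(k-1)}|\le2\mu/k$, so $G_1=P_1e_1$ by induction. Put $P=G(x_*)+(x-x_*)P_1$.

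If $G(x_*)=0$, then $G=Pe_1$. Otherwise $G$ has constant sign, and $G-G(x_*)=(x-x_*)P_1e_1$ has that sign or is zero. Hence $1\le G/P\le2$.

Finally, $|G(x)|\le h$ implies $|P(x)|\le h$, which places $x$ within $(k!\,h/\mu)^{1/k}$ of a complex zero of $P$. ∎

**Lemma 5.3.** *Assume (A2), or let $Z$ be normal and $\beta>0$ arbitrary. Let $f_0,f_1$ be densities of the form (2.1). Suppose that, whenever $f_0(\cdot,u,v)\ne f_1(\cdot,u,v)$, we have $f_0(\cdot,u,v)\gtrsim1$ on an interval of length $\gtrsim1$. Then the Kullback–Leibler divergence of the law of the sample under $f_1$ from its law under $f_0$ is $O(n\|f_1-f_0\|_{-\beta}^2)$.*

**Proof.** Use the integer translates of a smooth bump to write $f_Z=\sum_jf_{Z,j}$, with $f_{Z,j}$ supported in $[j-1,j+1]$. Let $q_j=\inf_{|z-j|\le2}f_Z(z)$. We claim that $|f_{Z,j}^*(t)|\le c_j(1+|t|)^{-\beta}$ with $\sum c_j^2/q_j<\infty$.

Under (A2), each $c_j$ can be taken finite, because $f_{Z,j}^*$ is the convolution of $f_Z^*$ with a rapidly decreasing function. For large $|j|$, $\ln f_Z$ is uniformly Lipschitz near $j$, and integration by parts gives $c_j\lesssim q_j$. Since $\sum q_j\le1$, the claim follows. For normal errors of variance $\sigma^2$, both $c_j$ and $q_j$ have the form $\exp\{-j^2/(2\sigma^2)+O(1+|j|)\}$, and the claim follows again.

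Fix $(u,v)$ with $D=(f_1-f_0)(\cdot,u,v)\neq0$. The function $D*f_{Z,j}$ is supported in $[j-1,j+2]$, where $f_0(\cdot,u,v)*f_Z\gtrsim q_j$. These intervals have bounded overlap, so
$$\int\frac{(D*f_Z)^2}{f_0(\cdot,u,v)*f_Z}\lesssim\sum_jq_j^{-1}\|D*f_{Z,j}\|_{L^2}^2\lesssim\|D\|_{-\beta}^2 .$$
Integrate over $(u,v)$, and bound the divergence for one observation by the $\chi^2$ divergence. ∎

Fix a smooth $\eta$ with compact support in $(-1,1)$, $\eta(0)=1$ and $\int\eta=0$. For $|\tau|\le\tau_0=1/(2\|\eta'\|_\infty)$, the map $\Phi_\tau(\zeta)=\zeta+\tau\eta(\zeta)$ has derivative in $[1/2,3/2]$. Therefore
$$\Phi_\tau^{-1}(\zeta)=\zeta+\tau R(\tau,\zeta),\qquad R(\tau,0)\le-2/3,\tag{5.3}$$
where $R$ is smooth and vanishes for $\zeta$ outside a compact subset of $(-1,1)$.

For $k\ge2$, let $T(\xi)=C_k\,\xi(\xi-1)\cdots(\xi-k+1)$, with $C_k>0$ so large that $|T|>1$ at all critical points. The set $\{|T|\le1\}$ consists of $k$ disjoint intervals. On the $j$th, $T'$ has a constant sign $e_j$, and $T$ has a smooth inverse $\xi_j$ defined on $[-1,1]$. Let $T_\tau=\Phi^{-1}_{e_j\tau}\circ T$ on the $j$th interval, and $T_\tau=T$ elsewhere.

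**Lemma 5.4.** *We have $|T_\tau(0)-T_{-\tau}(0)|\ge|\tau|$. The function $E_\zeta=1\{T_\tau\ge\zeta\}-1\{T_{-\tau}\ge\zeta\}$ vanishes if $|\zeta|\ge1$. If $|\zeta|<1$, it is orthogonal to all polynomials of degree at most $k-2$, and $|E_\zeta^*(t)|\lesssim|\tau|\min(1,|t|)^{k-1}$.*

**Proof.** The first two assertions follow from (5.3). Let $|\zeta|<1$ and $\zeta_\pm=\zeta\pm\tau\eta(\zeta)$. The endpoint of $\{T_{\pm\tau}\ge\zeta\}$ in the $j$th interval is $\xi_j(\zeta\pm e_j\tau\eta(\zeta))$. It is a left endpoint if $e_j=1$ and a right endpoint if $e_j=-1$. The two signs compensate, so for any polynomial $Q$,
$$\int Q'E_\zeta=\sum_{j=1}^kQ(\xi_j(\zeta_-))-\sum_{j=1}^kQ(\xi_j(\zeta_+)).$$
The sums run over all the roots of $T-\zeta_-$ and of $T-\zeta_+$. These polynomials differ only in their constant terms. By Newton's identities, the sums agree when $\deg Q\le k-1$.

Also, $E_\zeta$ is supported in a fixed compact set and $\|E_\zeta\|_{L^1}\lesssim|\tau|$. A Taylor expansion of $e^{-it\xi}$ gives the last bound. ∎

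### 5.2. Construction of the probes

**Proposition 5.1.** *Given a small $\delta$, a point $(x_0,u_0)\in[0,1]^{d+1}$ and $g^0\in\mathcal H(\gamma,L)$ with values in $[1/4,7/4]$, one can construct a probe $\psi$ with the following properties. If $f\in\mathcal F_r$ and $\|g-g^0\|_\infty\le21\delta$, then*
$$\|\psi\|_\beta^2\lesssim\delta^{2-\rho}\ln^\rho(1/\delta),$$
*and, for either choice of sign, $\pm(g-g^0)(x_0,u_0)\ge\delta$ implies $\pm\int\psi f\ge\delta$.*

**Proof.** We treat the positive sign. The construction does not depend on the sign, and the other argument is the same. It suffices to obtain $\int\psi f\gtrsim\delta$, since we can then multiply $\psi$ by a constant.

Let $w=c_1\delta^{1/\gamma}$. Let $I_0\times U_0\subset[0,1]^{d+1}$ be a cube of side $w$ with a corner at $(x_0,u_0)$, and let $\bar x$ be the midpoint of $I_0$. By Lemma 5.1, if $c_1$ is small, $g-g^0\ge3\delta/4$ on this cube.

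*Step 1: the cases $\beta\le1/2$ and $\gamma\ge s+1$.* Let $P$ be the Taylor polynomial of $g^0$ at $(x_0,u_0)$ of degree $\lceil\gamma\rceil-1$. For small $c_1$ we have $\delta/2\le g-P\le22\delta$ on the cube. Take a smooth, compactly supported $K$ with $K=1$ on $[-1,1]$ and $\int_{-\infty}^0\zeta^jK(\zeta)\,d\zeta=0$ for $0\le j\le\lceil s\rceil$.

Let $h=22\delta$ if $\beta\le1/2$, and $h=c\delta^{1/(s+1)}$ with $c$ small otherwise. Then $22\delta\le h\lesssim w$. Put
$$\psi=w^{-d-1}\chi\{2(x-\bar x)/w\}\,1_{U_0}(u)\,K[\{v-P(x,u)\}/h].$$
On the cube, a Taylor expansion of $a$ in $v$ gives
$$\int K\{(v-P)/h\}f\,dv=\int_P^ga\,dv+O(h^{s+1})\ge\delta/(4A).$$
So $\int\psi f\gtrsim\delta$. By (5.2), $\|\psi\|_\beta^2\lesssim w^{-d-1}h^{1-2\beta}\asymp\delta^{2-\rho}$.

*Step 2: isolating one crossing.* From now on $\beta>1/2$ and $\gamma<s+1$. For a small $c_0$, fixed at the end, put
$$\delta'=c_0\delta/\ln(1/\delta),\qquad\lambda_0=\delta'^{\,1/(s+1)},\qquad\lambda_1=\delta'^{\,(1-s/\gamma)_+}.$$
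Then $w=o(\lambda_0)$ and $\lambda_0\le\lambda_1$.

We use only part of the smoothness of $g^0$. If $r\ge\kappa$, let $\alpha=\min(\gamma,\lfloor B/2\rfloor+1)$ and $m=\lceil\alpha\rceil-1$. Then
$$m\le\kappa,\qquad B-\alpha\le\kappa.\tag{5.4}$$
The first inequality holds because $m<\gamma$ and $m\le B/2$. For the second, either $\alpha=\gamma$, or $\alpha$ is an integer in $(B/2,\gamma]$. If $r<\kappa$, let $\alpha=\min(\gamma,r+1)$ and $m=r$. In both cases, using $\gamma<s+1$ and $\kappa\le2\beta$,
$$\alpha>2\quad\text{implies}\quad s>1\text{ and }\beta>1.\tag{5.5}$$

Let $g^1(x,u)=g^0(x,[u])$, where $[u]$ is a nearest point of a grid of mesh $\delta^2$. Then $|g-g^1|\le22\delta$ everywhere, and $g-g^1\ge\delta/2$ on $I_0\times U_0$. The choices below depend on $u$ only through $[u]$, so they are measurable.

Fix $u\in U_0$, write $G=g^1(\cdot,u)$, and define
$$H=\max_{1\le j\le m}|G^{(j)}(x_0)|^{1/(\alpha-j)},$$
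with $H=0$ if $m=0$. Always $H\lesssim1$. If $r<\kappa$, then $H\gtrsim1$, by Lemma 5.1 and the definition of $\mathcal G_r$.

We shall choose a level $v_0$, a height $h\lesssim w$, a width $\ell$, and a smooth function $p$ supported in $[x_0-\ell,x_0+\ell]$. With
$$D(x)=\int_{G(x)}^{g(x,u)}\chi\{(v-v_0)/h\}\,a(x,u,v)\,dv,$$
they will satisfy
$$h^{-1}\int_0^1pD\gtrsim\delta,\qquad|p^{(j)}|\lesssim\ell^{-j}\ \ (j\ge0),\qquad h^{-1}\|p\|_\beta^2\lesssim w^d\delta'^{\,2-\rho}.\tag{5.6}$$
By (3.2), the last bound holds whenever $h^{-1}\|p\|_\beta^2\lesssim w^{-\kappa_r}$. There are two cases, separated by a large constant $C_1$ that is chosen in the second.

*(a) Suppose $H\le C_1w$.* Then $r\ge\kappa$. Put $v_0=G(x_0)$. By Taylor's formula and $\delta\lesssim w^\alpha$, both $G$ and $g(\cdot,u)$ are within $h/2$ of $v_0$ on $I_0$, where $h=Cw^\alpha$ with $C$ large. Take $\ell=w$ and $p(x)=w^{\alpha-1}\chi\{2(x-\bar x)/w\}$. On $I_0$ we have $D\ge\delta/(2A)$, so the first two parts of (5.6) hold. By (5.2) and (5.4), $h^{-1}\|p\|_\beta^2\lesssim w^{\alpha-B}\le w^{-\kappa}$.

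*(b) Suppose $H>C_1w$.* Let $k$ attain the maximum defining $H$, and put $\mu=H^{\alpha-k}$. Let $\ell=c_2H$ if $\alpha>2$, and $\ell=\min(c_2H,\lambda_1)$ if $\alpha\le2$. Let $J=[x_0-\ell,x_0+\ell]\cap[0,1]$.

We have $|G^{(j)}(x_0)|\le H^{\alpha-j}$ for $1\le j\le m$, and $G^{(m)}$ is Hölder of order $\alpha-m$. For small $c_2$ we therefore have $\ell\le1/2$ and, by Taylor's formula,
$$2\mu/3\le|G^{(k)}|\le4\mu/3,\qquad|G'|\lesssim H^{\alpha-1}\qquad\text{on }J.$$
Put $h=\theta\mu w^k$, where $\theta$ is a small constant chosen below. Since $h\ge\theta C_1^{\alpha-k}w^\alpha$, we can afterwards take $C_1$ so large that $22\delta\le h/4$ and $2w\le\ell$.

By Rolle's theorem, $G'$ has at most $k-1$ zeros in $J$. So $G$ is strictly monotone on an interval $I_1\subset I_0$ of length $w/k$. Let $x_1$ be its midpoint and $v_0=G(x_1)$. Lemma 5.2, applied to $G-v_0$, gives a polynomial $Q$ of degree $k-1$ with
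$$|Q(x)|\le\frac{|G(x)-v_0|}{|x-x_1|}\le2|Q(x)|,\qquad x\in J\setminus\{x_1\}.\tag{5.7}$$
Since $G$ is monotone on $I_1$, we can choose the sign of $Q$ so that $Q\ge0$ there. Take
$$p(x)=Q(x)\,\chi\{(x-x_0)/\ell\}.$$

We have $|D|\le22A\delta$. On $J$, $D$ vanishes outside $S=\{x\in J:|G(x)-v_0|\le2h\}$, and Lemma 5.2 gives $|S|\lesssim\theta^{1/k}w$. On $S\setminus I_1$, (5.7) gives $|Q|\le4kh/w$. Hence
$$\int_{J\setminus I_1}|pD|\lesssim\theta^{1/k}\delta h.\tag{5.8}$$

For small $\theta$ we have $|S|<w/(2k)$. So there is $x_2>x_1$ in $I_1$ with $|G(x_2)-v_0|=h/4$. On $I_1$ we have $p=Q\ge0$ and $D\ge0$, and on $[x_1,x_2]$ we have $D\ge\delta/(2A)$. Equivalence of norms on polynomials, followed by (5.7), yields
$$\int_{I_1}pD\gtrsim\delta\int_{x_1}^{x_2}Q\gtrsim\delta(x_2-x_1)Q(x_2)\ge\delta h/8.\tag{5.9}$$
The constants in (5.8) and (5.9) do not depend on $\theta$ or $C_1$. A small $\theta$ therefore gives the first part of (5.6).

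By (5.7), $|Q|\lesssim H^{\alpha-1}$ on $J$, an interval of length at least $\ell$. Hence $|p^{(j)}|\lesssim H^{\alpha-1}\ell^{-j}$, and
$$h^{-1}\|p\|_\beta^2\lesssim H^{\alpha+k-2}\ell^{1-2\beta}w^{-k}.$$
If $\ell=c_2H$, the right side is of order $H^{\alpha+k-B}w^{-k}$. For $r<\kappa$ this is $O(w^{-r})$, since $H\asymp1$. For $r\ge\kappa$ we use $w\lesssim H\lesssim1$ and (5.4) to bound it by a multiple of $\max(w^{-k},w^{\alpha-B})\le w^{-\kappa}$.

If instead $\ell=\lambda_1$, then $\alpha\le2$ and $k=1$. The right side is $O(\lambda_1^{1-2\beta}w^{-1})$, which is $O(w^d\delta'^{\,2-\rho})$ by (3.2). This proves (5.6).

*Step 3: removing the unknown density.* Recall that $p$, $h$ and $v_0$ depend on $u$. Put
$$\psi_0=w^{-d}1_{U_0}(u)\,h^{-1}p(x)\chi\{(v-v_0)/h\},\qquad F=\psi_0\,1\{0\le x\le1,\ v\le g^1(x,u)\}.$$
By (5.6),
$$\int\psi_0f-\int Fa\gtrsim\delta,\qquad\|\psi_0\|_\beta^2\lesssim\delta'^{\,2-\rho}.\tag{5.10}$$
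It remains to reproduce $\int Fa$ by probes lying below the boundary.

Let $M(u,v)=w^{-d}h^{-1}1\{u\in U_0,\ |v-v_0|\le h\}$. Then $\iint M\lesssim1$ and $\int M(u,v)\,dv\lesssim w^{-d}$. In case (b), the set $\{x\in J:G(x)\ge v\}$ is a union of at most $k+1$ intervals. For each such interval $I=[x',x'']$, define the smooth function
$$\vartheta_\lambda(x)=1_I(x)\,[1-\chi\{(x-x')/\lambda\}]\,[1-\chi\{(x''-x)/\lambda\}].$$
It vanishes if $\lambda\ge|I|$. Hence $1_I=(1_I-\vartheta_{\lambda_0})+\sum_\lambda(\vartheta_\lambda-\vartheta_{2\lambda})$, where the sum is over the values $\lambda=2^i\lambda_0<|I|$, $i\ge0$.

Multiply by $\psi_0$ and sum over the intervals, to obtain $F=F_\circ+\sum_\lambda F_\lambda$. For $u$ in case (a), assign all of $F$ to $F_\circ$; recall that $w\le\lambda_0$. There are $O(\ln(1/\delta))$ terms. Each $F_\lambda(\cdot,u,v)$ lives on a set of measure $O(\lambda)$ and has $j$th derivative $O\{\lambda^{-j}M(u,v)\}$. Thus
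$$\|F_\circ\|_{L^1}\lesssim\lambda_0,\qquad\|F_\lambda\|_{L^1}\lesssim\lambda,\qquad\|F_\lambda(\cdot,u,v)\|_\beta\lesssim\lambda^{1/2-\beta}M(u,v).\tag{5.11}$$
The terms $F_\lambda$ occur only if $\gamma>1$. They have $\lambda\le1$, and also $\lambda\le2\lambda_1$ if $\alpha\le2$.

Let $K(u,v)$ be a smooth kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. In each $u$-coordinate, take its support in $[0,1]$ or $[-1,0]$, whichever points from $u_0$ towards the centre of the cube. In $v$, take its support in $[-C_2-1,-C_2]$, with $C_2$ large. Let $\psi_\lambda$ be the convolution of $F_\lambda$, in $(u,v)$, with $K_b=b^{-d-1}K(\cdot/b)$, where
$$b=b_\lambda=(\delta'/\lambda)^{1/s}\le\lambda_0.$$

We have $b_\lambda\ge\delta$. Indeed, $b_\lambda\gtrsim\delta'^{\,1/\gamma}$ when $\lambda\le2\lambda_1$, while otherwise $b_\lambda\ge\delta'^{\,1/s}$ with $s>1$, by (5.5). Since $g$ is Lipschitz and $g^1\le g+22\delta$, a large $C_2$ places $\psi_\lambda$ inside the support of $f$. The moment conditions then give
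$$\int\psi_\lambda f=\int\psi_\lambda a=\int F_\lambda a+O(\lambda b_\lambda^s)=\int F_\lambda a+O(\delta').\tag{5.12}$$

The function $M*|K_b|$ has integral $O(1)$ and supremum $O\{b^{-1}\max(b,w)^{-d}\}$. By (5.11) and Minkowski's inequality,
$$\|\psi_\lambda\|_\beta^2\lesssim N(\lambda):=\lambda^{1-2\beta}\,b_\lambda^{-1}\max(b_\lambda,\delta'^{\,1/\gamma})^{-d}.$$
On $[\lambda_0,\lambda_1]$, $N$ is a multiple of a power of $\lambda$, and
$$N(\lambda_0)=\delta'^{\,-(d+2\beta)/(s+1)},\qquad N(\lambda_1)\le\delta'^{\,-(d+1)/\gamma-(2\beta-1)(1-s/\gamma)_+}.$$
Both values are at most $\delta'^{\,2-\rho}$. So $N(\lambda)\lesssim\delta'^{\,2-\rho}$ on $[\lambda_0,2\lambda_1]$. Larger $\lambda$ occur only if $\alpha>2$ and $s<\gamma$. In that case $N(\lambda)$ is proportional to $\lambda^{1-2\beta+1/s}$ for $\lambda\ge\lambda_1$, which is decreasing by (5.5). Hence $\|\psi_\lambda\|_\beta^2\lesssim\delta'^{\,2-\rho}$ for every term.

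For $F_\circ$, we convolve in all $d+2$ variables with a kernel of the same kind and bandwidth $\lambda_0$. The parts with $x\le1/2$ and $x>1/2$ are treated separately, so that the kernel can point inwards in $x$. The result $\psi_\circ$ satisfies the analogue of (5.12), with error $O(\lambda_0^{s+1})=O(\delta')$. Moreover,
$$\|\psi_\circ\|_\beta^2\lesssim\|F_\circ\|_{L^1}^2\,\lambda_0^{-d-2-2\beta}\lesssim N(\lambda_0).$$

Finally, let $\psi=\psi_0-\psi_\circ-\sum_\lambda\psi_\lambda$. The errors in (5.12) sum to $O(c_0\delta)$. Neither this implied constant nor the one in the first part of (5.10) depends on $c_0$. So $\int\psi f\gtrsim\delta$ for small $c_0$. Also,
$$\|\psi\|_\beta^2\lesssim\ln^2(1/\delta)\,\delta'^{\,2-\rho}\lesssim\delta^{2-\rho}\ln^\rho(1/\delta).\qquad∎$$

### 5.3. Proof of Theorem 3.1(i)

Suppose that each block mean has variance at most $\epsilon^2/4$. Then the inequalities of Chebyshev and Hoeffding give
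$$P\Big(\Big|\hat J(\psi)-\int\psi f\Big|\ge\epsilon\Big)\le n^{-2d-3}.\tag{5.13}$$

A starting probe has $\int\psi f\ge1/A$ if its cube is below the boundary, and $\int\psi f=0$ if it is above. There is a fixed number of these probes, and members of $\mathcal G_\infty$ are uniformly Lipschitz. So, if the grid and the cubes are fine enough, $\|\hat g_{j_0}-g\|_\infty\le2^{-j_0}$ with probability $1-O(1/n)$.

In round $j$, condition on the earlier data and suppose that $\|\hat g_j-g\|_\infty\le2^{-j}=10\delta$. Every reference surface is then within $21\delta$ of $g$. Since $\rho>1$, the subsample size $n_j$ satisfies
$$n_j\delta^\rho\gtrsim n2^{-j_1\rho}\ge C_*^\rho(\ln n)^{\rho+1}.$$
By (5.1) and Proposition 5.1, (5.13) applies with $\epsilon=\delta$ when $C_*$ is large.

Suppose all diagnostics of the round have error less than $\delta$. At a grid point, diagnostic $i$ is then positive if $g-\hat g_j\ge(i+1)\delta$, and negative if $g-\hat g_j\le(i-1)\delta$. The recorded value is thus within $2\delta$ of $g$. So $g$ is itself an admissible choice of $\hat g_{j+1}$, and every admissible choice satisfies
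$$\|\hat g_{j+1}-g\|_\infty\le4\delta+O(\delta^2)\le2^{-j-1}.$$

There are $O(n^{2d+2})$ diagnostics in all. Hence $\|\hat g-g\|_\infty\le2^{-j_1}$ with probability $1-O(1/n)$. The error never exceeds one, and the result follows. ∎

### 5.4. Proof of Theorem 3.1(ii)

We use the two-point bound (Tsybakov (2009), Theorem 2.2). If two members of the class give samples with bounded Kullback–Leibler divergence, then the minimax risk is at least a constant times the difference of their values of $g(x_0,u_0)$.

By Lemma 5.3, it suffices to find, for each term $\rho'$ competing in (3.2), a pair whose boundaries differ by $\gtrsim\delta$ at $(x_0,u_0)$ and whose densities differ by $D$ with $\|D\|_{-\beta}^2\lesssim\delta^{\rho'}$. We then take $\delta=n^{-1/\rho'}$. If an extra factor $\ln(1/\delta)$ occurs, we take $\delta=(n\ln n)^{-1/\rho'}$.

In each pair below, every affected level set contains $[(1+x_0)/2,1]$, so Lemma 5.3 applies. Put $\omega(u)=\prod_{i=1}^d\chi(u_i)$.

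*Step 1: a sloping boundary.* Let $\sigma=\min(L,1)/2$, $g_0=1+\sigma(x-1/2)$, $a_0=1$ and $v_0=g_0(x_0)$. For $\delta^{1/\gamma}\le\lambda=o(1)$, put
$$g_1(x,u)=v_0+\lambda\,\Phi^{-1}_{\tau(u)}\Big(\frac{g_0(x)-v_0}{\lambda}\Big),\qquad\tau(u)=\frac{c\delta}{\lambda}\,\omega\Big(\frac{u-u_0}{\lambda}\Big).$$
By (5.3), $g_1-g_0$ is $c\delta$ times a function of $(x-x_0,u-u_0)/\lambda$ with uniformly bounded derivatives. So $g_0,g_1\in\mathcal G_r$ when $c$ and $\nu_0$ are small, and $|g_1-g_0|(x_0,u_0)\gtrsim\delta$.

At level $(u,v)$, the left endpoint of the support moves from $x(v)=g_0^{-1}(v)$ to $x(v)+e$, where
$$e=\sigma^{-1}\lambda\tau(u)\,\eta\{(v-v_0)/\lambda\}.$$
Let $E=1\{x\ge x(v)\}-1\{x\ge x(v)+e\}$. The affected levels have measure $O(\lambda^{d+1})$, and $|E^*(t,u,v)|\lesssim\min(\delta,1/|t|)$.

First take $\lambda=\delta^{1/\gamma}$ and $a_1=1$, which gives a density because $\int\eta=0$. Then $D=-E$, and
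$$\|D\|_{-\beta}^2\lesssim\delta^{(d+1)/\gamma+\min(2,\,2\beta+1)},$$
with an extra logarithm if $\beta=1/2$. This settles the case $\beta\le1/2$. For $\beta>1/2$, which we assume from now on, it gives the exponent $2+(d+1)/\gamma$.

Next we use the density to hide the perturbation. Let $K$ be smooth, with compact support in $(0,(1-x_0)/2)$, integral one, and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $\ell\le1$ satisfy $\delta\le\ell\min(\ell,\lambda)^s$, write $K_\ell=K(\cdot/\ell)/\ell$, and put
$$a_1=1+E*K_\ell=1+\int_0^{e/\ell}K\Big(\frac{x-x(v)}{\ell}-z\Big)dz,$$
where the convolution is in $x$.

The derivatives of $a_1-1$ of order $j\ge0$ are $O\{c\delta\ell^{-1}\min(\ell,\lambda)^{-j}\}$. So, for small $c$, $a_1$ satisfies the constraints of the class, and $a_1-1$ is supported to the right of both endpoints. Hence $D=E*K_\ell-E$, which integrates to zero. Moreover $|D^*|\lesssim\delta\min(1,|\ell t|)^{\lceil\beta\rceil+1}$, so
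$$\|D\|_{-\beta}^2\lesssim\lambda^{d+1}\delta^2\ell^{2\beta-1}.$$
The following choices are admissible and give all the terms of (3.2) that involve $s$.

| Range | $\lambda$ | $\ell$ |
|---|---|---|
| $\gamma\ge s+1$ | $\delta^{1/\gamma}$ | $\delta^{1/(s+1)}$ |
| $\gamma<s+1$ | $\delta^{1/(s+1)}$ | $\delta^{1/(s+1)}$ |
| $s\le\gamma<s+1$ | $\delta^{1/\gamma}$ | $\delta^{1-s/\gamma}$ |

For $\gamma<s$, the third term of the maximum in (3.2) is smaller than the first and is not needed.

*Step 2: a cluster of $k$ crossings.* Let $2\le k\le\min(r,\gamma)$ and $w=\delta^{1/\gamma}$. Put
$$g_\pm(x,u)=1+h\,T_{\pm\tau(u)}\Big(\frac{x-x_0}{w}\Big),\qquad\tau(u)=\tau_*\,\omega\Big(\frac{u-u_0}{w}\Big),\tag{5.14}$$
with $h=cw^k$ and $\tau_*=\tau_0w^{\gamma-k}$.

When $\tau=0$, the boundary is the polynomial $1+cC_k\prod_{i=0}^{k-1}(x-x_0-iw)$, whose $k$th derivative is $cC_kk!$. By (5.3), $g_\pm$ differ from it by $cw^\gamma$ times functions of $(x-x_0,u-u_0)/w$ with uniformly bounded derivatives. So $g_\pm\in\mathcal G_r$ if $c$, and then $\nu_0$, are small enough in terms of $\gamma$, $L$ and $A$.

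Lemma 5.4 shows that $|g_+-g_-|(x_0,u_0)\ge h\tau_*\asymp\delta$ and that $\int g_+=\int g_-$. We use the uniform densities under the two graphs. They have the same height, which lies in $[1/A,A]$ for small $c$. The affected levels have measure $O(w^dh)$, and Lemma 5.4 gives
$$\|D\|_{-\beta}^2\lesssim w^dh(\tau_*w)^2\int\frac{\min(1,|wt|)^{2k-2}}{(1+|t|)^{2\beta}}\,dt\lesssim w^dh\,\tau_*^2\,w^{\min(2k,B)},\tag{5.15}$$
with an extra logarithm if $2k=B$. The right side is of order $\delta^{2+\{d+\min(k,B-k)\}/\gamma}$.

*Step 3: a flat boundary, for $r=\infty$.* Take an even $k>B/2$. Let $\Theta$ be smooth and nondecreasing, equal to the identity on $(-\infty,2]$ and constant on $[3,\infty)$. In (5.14), replace $T_{\pm\tau}$ by $\Theta\circ T_{\pm\tau}$, and take $h=cw^\gamma$ and $\tau_*=\tau_0$.

Since $k$ is even, $\Theta\circ T_{\pm\tau}$ is constant outside a fixed compact set. So $g_\pm\in\mathcal G_\infty$ for small $c$. The differences of level sets are unchanged, and (5.15) now gives $\delta^{2+(d+B-\gamma)/\gamma}$.

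Together with Step 1, which covers $k=1$, we have obtained every term of $\kappa$ when $r=\infty$. Let $r$ be finite. If $r\le B/2$, then $\kappa_r=r$, and we take $k=r$. If $r>B/2$, then $B-\gamma$ and the terms with $k>r$ in (3.1) are smaller than the term with $k=r$. So $\kappa_r=\kappa$ is attained at some $k\le r$. This completes the proof. ∎

**Proof of Corollary 3.1.** Adding the two inequalities in (5.4) and using $m\ge\alpha-1$ gives $\kappa\ge\beta$. If $s\ge2\gamma-1$, the first term of the maximum in (3.2) is therefore the largest. The pairs that produce this term are uniform densities.

If $\gamma\le B/2$, then $k\le B-\gamma$ for every $k\le\gamma$, so $\kappa=B-\gamma$. If $\gamma\ge\beta+1$, an integer nearest to $B/2$ is admissible in (3.1). Its value $B/2-\mathrm{dist}(B/2,\mathbb Z)$ is at least $\beta\ge B-\gamma$. ∎

### 5.5. Proof of Theorem 3.2

For normal errors, Lemma 5.3 holds with any $\beta>r$. The lower bound follows from the uniform pair with $k=r$ in Section 5.4, taken from Step 1 if $r=1$.

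For the upper bound, we use probes that are polynomials of bounded degree in $x$. For a polynomial $P$, solving a triangular linear system gives a polynomial $P_Z$ of the same degree with $EP_Z(x+Z)=P(x)$. This operation replaces the Fourier definition of $\psi_Z$.

We first record a consequence of the definition of $\mathcal G_r$. Let $G\in\mathcal H(\gamma,L)$ on $[0,1]$ satisfy $\max_{1\le j\le r}|G^{(j)}|\ge\nu/2$ everywhere. Then $[0,1]$ is covered by boundedly many intervals on each of which Lemma 5.2 applies to $G-v$, with $1\le k\le r$ and $\mu\gtrsim1$. Hence, uniformly in $G$, $v$ and $h\le1$, for some constant $N$,
$$\#\{G=v\}\le N,\qquad|\{|G-v|\le2h\}|\lesssim h^{1/r}.\tag{5.16}$$

*Start.* The moments of $f1\{v\le1/2\}$ up to degree $q$ determine $a$. Suppose two members of $\mathcal P_r$ have the same $a$, and the same integrals against $x^jQ(u,v)$ for all $j\le2N$ and all monomials $Q$. At almost every level $(u,v)$, their difference is then orthogonal to polynomials of degree $2N$ in $x$. By (5.16) it has at most $2N$ sign changes, so it vanishes.

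The set of pairs $(g,a)$ defining $\mathcal P_r$ is compact in the uniform norm. So finitely many of these moments separate, by a fixed margin, all members whose boundaries differ by at least $2^{-j_0}$. Fitting their unbiased estimates over a sufficiently fine finite net of $\mathcal P_r$ gives $\|\hat g_{j_0}-g\|_\infty\le2^{-j_0}$ with probability $1-O(1/n)$.

*Probes.* Follow Step 2 of Proposition 5.1, with $\alpha=\min(\gamma,r+1)$, $m=r$ and $\ell=c_2H$. By Lemma 5.1, (5.16) applies to $G$ and $H\asymp1$. Only case (b) occurs, and $w^r\lesssim h\lesssim w$.

By (5.16), the set $S'=\{x\in[0,1]\setminus J:|G(x)-v_0|\le2h\}$ has boundedly many components, each of length $O(h^{1/r})$. Choose a point $z_i$ in each, and replace $p$ by the polynomial
$$p(x)=Q(x)\prod_i(x-z_i)^{2r}.$$
Its degree and coefficients are bounded. The product lies in $[0,1]$ for $x\in[0,1]$. It is bounded away from zero on $I_0$, independently of $\theta$, and it is $O(h^2)$ on $S'$. Thus (5.8) and (5.9) remain valid, while $S'$ contributes $O(\delta h^2)$. For small $\theta$, the first inequality of (5.10) follows as before.

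Since $\|F\|_{L^1}\lesssim1$, there is a polynomial $Q_0(x,u,v)$ of degree at most $q$, with bounded coefficients, such that
$$\int Fa=\int_{[0,1]^{d+1}\times[0,1/2]}Q_0\,a$$
for every polynomial $a$ of degree at most $q$. The probe $\psi=\psi_0-Q_01\{v\le1/2\}$ therefore has the sign property of Proposition 5.1, after multiplication by a constant. Its variance satisfies
$$\mathrm{Var}\,\psi_Z\lesssim1+\iint M^2\lesssim w^{-d-r}\asymp\delta^{2-\rho},\qquad\rho=2+(d+r)/\gamma.$$
This bound has no logarithmic factor, so the argument of Section 5.3 applies with $2^{-j_1}$ a large multiple of $(\ln n/n)^{1/\rho}$. ∎
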